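\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hull}{hull}

\title{Sharper approximation guarantees\\ for structured matrix factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum-weight decompositions of an $n\times d$ matrix into rank-one terms whose
factors lie in two norm balls. Bach gave semidefinite relaxations with approximation ratio
$m=\min\{n,d\}$, or $\sqrt m$ when one ball is Euclidean. For general norms given by oracles,
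these exponents cannot be improved. We show that both can be halved when the norms are
invariant under sign changes: we obtain the ratios $O(m^{1/2+\varepsilon})$ and $O(m^{1/4})$
in polynomial time, and prove that the new exponents are optimal. With $D=\max\{n,d\}$, we
also obtain the ratio $D^{1/3+o(1)}$ for symmetric norms and $O(D^{1/8}\log^3D)$ for
$\ell_p$-norms. The last result lowers the best known exponent for approximating all matrix
$p\to q$ norms from $3-2\sqrt2\approx0.172$ to $1/8$. Our algorithms are deterministic and
return explicit decompositions.
\end{abstract}

\section{Introduction}

Dictionary learning, sparse principal component analysis and many related tasks ask for a
factorization of a matrix whose factors have a prescribed structure. Bach~\cite{bach} studied
a convex formulation, in which two sets $\cU\subset\rb^n$ and $\cV\subset\rb^d$ define a gauge
function on $\rb^{n\times d}$ and its polar:
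$$
\Theta(X)=\min\Big\{\sum_t\lambda_t:\ X=\sum_t\lambda_tu_tv_t^\top,\ \lambda_t\geqslant0,\
u_t\in\cU,\ v_t\in\cV\Big\},\qquad
\Theta^\circ(Y)=\max_{u\in\cU,\,v\in\cV}u^\top Yv .
$$
Both are hard to compute in general. Constant approximation ratios are known when the sets are
described by convex constraints on the squared coordinates~\cite{nesterov}, and for further
families under type and cotype conditions~\cite{bln}. These conditions typically fail for
norms that promote sparsity.

The general guarantee of~\cite[Prop.~12]{bach} reads as follows for norm balls. Let $\cC_\cU$
be a convex set of positive semidefinite matrices such that
\begin{equation}\label{eq:exact}
\forall w\in\rb^n,\qquad \max_{M\in\cC_\cU}w^\top Mw=\max_{u\in\cU}(u^\top w)^2,
\end{equation}
and let $\cC_\cV$ have the same property for $\cV$. Then, with $m=\min\{n,d\}$,
\begin{equation}\label{eq:bach}
\Theta^\circ(Y)\leqslant\max_{M\in\cC_\cU,\,N\in\cC_\cV}\|M^{1/2}YN^{1/2}\|_\ast
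\leqslant m\,\Theta^\circ(Y).
\end{equation}
When $\cV$ is the unit $\ell_2$-ball, the relaxation $\max_{M\in\cC_\cU}(\tr Y^\top MY)^{1/2}$
has ratio $\sqrt m$. For arbitrary norms given by oracles, only logarithmic factors can be
gained. The best ratios attainable in randomized polynomial time are of order $m/\log m$, by
recent work of Eisenbrand, Rothvoss, Russo and Skorupinski~\cite{errs}, and
$\sqrt{m/\log m}$ in the Euclidean case~\cite{brieden}.

The norms used in factorization problems are far from arbitrary. Those
of~\cite[Table~1]{bach} are all \emph{absolute} (invariant under sign changes of the
coordinates), and even \emph{symmetric} (also invariant under permutations). We show that these
invariances give polynomial improvements, which are collected in Table~\ref{tab:results}.

Our main result is that both exponents of~\cite{bach} can be halved for all absolute norms.
Section~\ref{sec:sdp} obtains this from a single convex relaxation, when one norm is Euclidean
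or when $n$ and $d$ are comparable. Section~\ref{sec:reweight} treats matrices of any shape by
a reweighting algorithm, and shows that the new exponents are optimal.
Section~\ref{sec:sym} goes further for symmetric norms and $\ell_p$-norms. In the latter case,
$\Theta^\circ$ is a matrix $p\to q$ norm. Steinberg~\cite{steinberg} approximated all such
norms with exponent $25/128$, and Guth, Maldague and Urschel~\cite{gmu} with exponent
$3-2\sqrt2$. Hopkins and Tiegel~\cite{ht} improved the dependence on the smaller dimension for
$2\to q$ norms with $q$ even, but to our knowledge $3-2\sqrt2$ has remained the best exponent
valid for all $p$ and $q$. We reduce it to $1/8$. Finally, Section~\ref{sec:decomp} turns
each guarantee for $\Theta^\circ$ into an exact decomposition of $X$ with essentially the same
ratio.

\begin{table}[h]
\caption{Polynomial-time approximation ratios, up to constant factors, with $m=\min\{n,d\}$ and
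$D=\max\{n,d\}$. The lower bounds hold for $n=d$ and polynomially many oracle calls.}
\label{tab:results}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Norms & Earlier ratio & This paper & Lower bound (Prop.~\ref{prop:lower})\\
\hline
absolute and $\ell_2$ & $\sqrt{m/\log m}$ \cite{brieden} & $m^{1/4}$ (Prop.~\ref{prop:euclid})
 & $(m/\log m)^{1/4}$\\
both absolute & $m/\log m$ \cite{errs} & $(nd)^{1/4}$ (Prop.~\ref{prop:sdp})
 & $(m/\log m)^{1/2}$\\
 & & $m^{1/2+\varepsilon}$ (Prop.~\ref{prop:main}) & \\
both symmetric & $D^{1/2+o(1)}$ (elementary) & $D^{1/3+o(1)}$ (Prop.~\ref{prop:sym}) & \\
$\ell_p$ and $\ell_q$ & $D^{3-2\sqrt2}$ \cite{gmu} & $D^{1/8}\log^3D$ (Prop.~\ref{prop:lp}) & \\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Notation.}
Throughout, $m=\min\{n,d\}\geqslant2$ and $D=\max\{n,d\}$. The rows of $Y$ are
$y_1,\dots,y_n\in\rb^d$, and we assume $Y\neq0$. The canonical basis vectors are $e_i$. For
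vectors, $|x|$ and $x\circ y$ are the entrywise absolute value and product, and $x_S$ is $x$
with the entries outside $S$ set to zero. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and
$\|\cdot\|_\ast$ are the operator, Frobenius and nuclear norms, while $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are entrywise norms. For an integer $k\geqslant1$, in any dimension, we set
$$
\cB_k=\{x:\|x\|_\infty\leqslant1,\ \|x\|_1\leqslant k\}\ \subset\
\cE_k=\{x:\|x\|_\infty\leqslant1,\ \|x\|_2^2\leqslant k\}.
$$

\section{Review of absolute norms and rounding}
\label{sec:review}

This section fixes the model of computation and recalls the standard tools that we need.

\paragraph{Absolute norms.}
We write $\gamma_\cU$ for the norm with unit ball $\cU$, and
$\gamma_\cU^\circ(w)=\max_{u\in\cU}u^\top w$ for its dual. If $\gamma_\cU$ is absolute, so is
$\gamma_\cU^\circ$, and both are non-decreasing functions of the absolute values of the
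coordinates. By rescaling rows and columns, we may and do assume that absolute norms satisfy
$\gamma_\cU(e_i)=1$ for all $i$. Then $\|u\|_\infty\leqslant\gamma_\cU(u)\leqslant\|u\|_1$.

\paragraph{Oracles.}
An oracle call evaluates one of the two norms, or its dual, and returns a subgradient. We say
that an algorithm \emph{has ratio} $\kappa\geqslant1$ if, given $Y$, it returns
$(u,v)\in\cU\times\cV$ with $u^\top Yv\geqslant\Theta^\circ(Y)/\kappa$. Our algorithms return
the best of a list of candidates. A vector $v\in\cV$ counts as a candidate of value
$\gamma_\cU^\circ(Yv)$, since one call gives the best $u$, and symmetrically for $u\in\cU$. The
\emph{coordinate candidates} are $u=e_i$ and $v=e_j$. We treat convex programs and singular
value decompositions as solved exactly. They can be solved to any accuracy in polynomial
time~\cite{gls}, which only affects the constants below.

\paragraph{Grothendieck rounding.}
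We use the algorithmic Grothendieck inequality of Alon and Naor~\cite{an}, with rescaled rows
and columns. There are a universal constant $K\geqslant1$ and a deterministic polynomial-time
algorithm which, given $Y$ and non-negative vectors $\bar u,\bar v$, finds $u,v$ with
$|u|=\bar u$ and $|v|=\bar v$ such that
\begin{equation}\label{eq:groth}
\tr Y^\top Z\leqslant K\,u^\top Yv\quad\text{whenever}\quad
\begin{pmatrix}M&Z\\Z^\top&N\end{pmatrix}\succcurlyeq0,\quad
M_{ii}\leqslant\bar u_i^2,\quad N_{jj}\leqslant\bar v_j^2 .
\end{equation}
Suppose that $\cU$ and $\cV$ are defined by convex constraints on $u\circ u$ and $v\circ v$.
Imposing these constraints on $\diag M$ and $\diag N$, maximizing $\tr Y^\top Z$ and rounding
gives ratio $K$. This is Nesterov's relaxation~\cite{nesterov}. It applies to $\ell_p$-balls
with $p\geqslant2$ and to the sets $\cE_k$.

\paragraph{Choosing signs and subsets.}
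The next lemma is an instance of the fourth moment method~\cite{berger}. It is proved in
Appendix~\ref{app:moment}.

\begin{lemma}\label{lemma:moment}
Given $w_1,\dots,w_n\in\rb^d$, the following can be found in deterministic polynomial time:

(a) signs $\xi\in\{-1,1\}^d$ with $\sum_i|w_i^\top\xi|\geqslant3^{-1/2}\sum_i\|w_i\|_2$;

(b) if $l\leqslant d$ and $\|w_i\|_\infty^2\leqslant\frac ld\|w_i\|_2^2$ for all $i$, a set $G$
of size $l$ with $\sum_i\|(w_i)_G\|_2\geqslant(\frac l{2d})^{1/2}\sum_i\|w_i\|_2$.
\end{lemma}

\section{Semidefinite relaxations for absolute norms}
\label{sec:sdp}

The $i$-th row of $uv^\top$ has norm $|u_i|\gamma_\cV(v)$. For absolute norms, the vector of
these row norms belongs to $\cU$, and this is a convex constraint on the matrix. Both
relaxations of this section rest on such constraints.

\subsection{Special case: one Euclidean norm}

For an absolute norm $\gamma_\cU$, consider the convex set
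\begin{equation}\label{eq:CU}
\cC_\cU=\big\{M\succcurlyeq0:\ \big(\gamma_\cU(Me_1),\dots,\gamma_\cU(Me_n)\big)\in\cU\big\}.
\end{equation}
It contains $uu^\top$ for all $u\in\cU$, and its elements satisfy
$w^\top Mw\leqslant\sum_i|w_i|\gamma_\cU(Me_i)\gamma_\cU^\circ(w)\leqslant\gamma_\cU^\circ(w)^2$.
Thus Eq.~\eqref{eq:exact} holds. For the $\ell_p$-ball, the constraint says that the entrywise
$\ell_p$-norm of $M$ is at most one, which is a choice proposed in~\cite{bach}. The following
proposition therefore sharpens the analysis of the same relaxation. As in~\cite{gmu,ht}, the
rows of $Y$ serve as candidates.

\begin{proposition}\label{prop:euclid}
Let $\gamma_\cU$ be absolute, and let $\cC_\cU$ be given by Eq.~\eqref{eq:CU}.

(a) If $\cV$ is the unit $\ell_2$-ball, then
$$\Theta^\circ(Y)\leqslant\max_{M\in\cC_\cU}(\tr Y^\top MY)^{1/2}
\leqslant(3m)^{1/4}\,\Theta^\circ(Y),$$
and there is a polynomial-time algorithm with ratio $(3m)^{1/4}$.

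(b) If $\gamma_\cV$ is any norm and $\cC_\cV$ satisfies Eq.~\eqref{eq:exact} for $\cV$, then
Eq.~\eqref{eq:bach} holds with $3^{1/4}m^{3/4}$ in place of $m$.
\end{proposition}

\begin{proof}
(a) Let $s=\max_{u\in\cU}\sum_iu_i\|y_i\|_2$, attained at some $u\geqslant0$. Let the columns of
$P\in\rb^{d\times r}$, $r\leqslant m$, be an orthonormal basis of the row space of $Y$.
Lemma~\ref{lemma:moment}(a), applied to the vectors $u_iP^\top y_i$, gives a unit vector
$v_0=P\xi/\sqrt r$ with
$\gamma_\cU^\circ(Yv_0)\geqslant\sum_iu_i|y_i^\top v_0|\geqslant s/\sqrt{3m}$. Let $F$ be the
best value among $v_0$ and the normalized non-zero rows $y_i/\|y_i\|_2$. For $M\in\cC_\cU$,
$$
\tr Y^\top MY=\sum_i(Me_i)^\top Yy_i\leqslant\sum_i\gamma_\cU(Me_i)\,F\,\|y_i\|_2
\leqslant Fs\leqslant\sqrt{3m}\,F^2 .
$$
Since $F\leqslant\Theta^\circ(Y)$ and $\cC_\cU$ contains all $uu^\top$ with $u\in\cU$, both
claims follow.

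(b) For $N\in\cC_\cV$, we have $\|N^{1/2}z\|_2\leqslant\gamma_\cV^\circ(z)$ for all $z$, so
$N^{1/2}$ maps the unit $\ell_2$-ball into $\cV$. Part (a) for the matrix $YN^{1/2}$ gives
$\|M^{1/2}YN^{1/2}\|_F\leqslant(3m)^{1/4}\Theta^\circ(Y)$. The nuclear norm is at most $\sqrt m$
times the Frobenius norm.
\end{proof}

\subsection{General case}

For two absolute norms, we also constrain the off-diagonal block, in the spirit of the product
constraints of~\cite{sa}. Let $\Psi(Y)$ be the maximum of $\tr Y^\top Z$ over $M,N,Z$,
$w\in\cU$ and $w'\in\cV$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:sdp}
\begin{pmatrix}M&Z\\Z^\top&N\end{pmatrix}\succcurlyeq0,\qquad
\max\{M_{ii},\gamma_\cV(Z^\top e_i)\}\leqslant w_i,\qquad
\max\{N_{jj},\gamma_\cU(Ze_j)\}\leqslant w'_j .
\end{equation}

\begin{proposition}\label{prop:sdp}
If $\gamma_\cU$ and $\gamma_\cV$ are absolute, then
$\Theta^\circ(Y)\leqslant\Psi(Y)\leqslant(K+2)(nd)^{1/4}\,\Theta^\circ(Y)$, and there is a
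polynomial-time algorithm with ratio $(K+2)(nd)^{1/4}$.
\end{proposition}

\begin{proof}
For $(u,v)\in\cU\times\cV$, the point $(uu^\top,vv^\top,uv^\top,|u|,|v|)$ is feasible, because
$u$ and $v$ have entries in $[-1,1]$. This proves the first inequality.

Take an optimal solution, and set $\rho=(nd)^{1/4}$, $I=\{i:w_i>\rho/n\}$ and
$J=\{j:w'_j>\rho/d\}$. Apply Grothendieck rounding with $\bar u=w_I$ and $\bar v=w'_J$. Let $F$
be the best value among the resulting pair and the coordinate candidates. We split
$\sum_{i,j}Y_{ij}Z_{ij}$ into three parts. The rows outside $I$ contribute at most
$\sum_{i\notin I}w_i\gamma_\cV^\circ(y_i)\leqslant\rho F$. Since $\gamma_\cU$ is absolute, the
entries with $i\in I$ and $j\notin J$ contribute at most
$\sum_{j\notin J}w'_j\gamma_\cU^\circ(Ye_j)\leqslant\rho F$. On $I\times J$, we have
$M_{ii}\leqslant(n/\rho)w_i^2$ and $N_{jj}\leqslant(d/\rho)(w'_j)^2$. By
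Eq.~\eqref{eq:groth}, this block contributes at most $KF\sqrt{nd}/\rho=K\rho F$.
\end{proof}

By polarity, the gauge function of the set of matrices $Z$ that are feasible in
Eq.~\eqref{eq:sdp} is a lower bound on $\Theta$ with the same ratio.

\section{Optimal exponents for absolute norms}
\label{sec:reweight}

Prop.~\ref{prop:sdp} gives the ratio $O(\sqrt m)$ when $n$ and $d$ are comparable. We now
remove the dependence on the larger dimension, and then prove matching lower bounds.

\subsection{Reweighting by rows}

After transposing if necessary, assume $d=m$. For a non-negative $q\in\cV$, let
$$
f(q)=\max_{u\in\cU}\ \sum_iu_i\|y_i\circ q\|_2 .
$$
Lemma~\ref{lemma:moment}(a), applied to the vectors $u_i(y_i\circ q)$ for a maximizer
$u\geqslant0$, gives a candidate $q\circ\xi$ of value at least $f(q)/\sqrt3$. It therefore
suffices to find $q$ with $f(q)$ large.

To a vector $x\geqslant0$ with $\|x\|_2=1$, we associate a maximizer $q(x)$ of the concave
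function $\sum_{j:x_j>0}x_j^2\log q_j$ on $\cV\cap\rb_+^d$. This is the classical construction
behind Lozanovskii's factorization~\cite{loz}. Its optimality condition is
\begin{equation}\label{eq:loz}
\forall v\in\cV\cap\rb_+^d,\qquad\sum_{j:\,x_j>0}x_j^2\,\frac{v_j}{q_j(x)}\leqslant1 .
\end{equation}
The algorithm starts from $\cX_0=\{(1,\dots,1)/\sqrt d\}$, and lets every row propose new
weights:
$$
\cX_{s+1}=\bigg\{\frac{|y_i|\circ q(x)}{\|y_i\circ q(x)\|_2}:\ x\in\cX_s,\
1\leqslant i\leqslant n,\ y_i\circ q(x)\neq0\bigg\}.
$$
The algorithm of depth $r$ uses the coordinate candidates, and the candidates obtained from
$q(x)$ for $x\in\cX_0\cup\dots\cup\cX_{r-1}$.

\begin{proposition}\label{prop:main}
If $\gamma_\cU$ and $\gamma_\cV$ are absolute, the algorithm of depth $r\geqslant0$ solves at
most $\sum_{s<r}D^s$ convex programs and has ratio
$$
\kappa_r=\sqrt3\ m^{\frac12+\frac1{2^{r+2}-2}} .
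$$
In particular, the ratio $\sqrt3\,m^{1/2+\varepsilon}$ is attained in polynomial time for every
fixed $\varepsilon>0$, and the ratio $\sqrt{6m}$ is attained at depth
$\lceil\log_2\log_2m\rceil$.
\end{proposition}

\begin{proof}
Rescale $Y$ so that the largest of the numbers $\gamma_\cU^\circ(Ye_j)$ and $f(q(x))$,
$x\in\bigcup_{s<r}\cX_s$, equals one. The algorithm then returns a value at least $1/\sqrt3$.
Let $u\in\cU$ and $v\in\cV$ be the absolute values of an optimal pair, and set
$$
c_j=v_j\sum_iu_i|Y_{ij}|,\qquad W=\sum_jc_j\geqslant\Theta^\circ(Y).
$$
We have $0\leqslant c_j\leqslant\gamma_\cU^\circ(Ye_j)\leqslant1$, and hence
$\|c\|_2\leqslant\sqrt W$.

We show that each round at least squares the best correlation with the unknown vector $c$. Let
$\sigma_s=\max_{x\in\cX_s}c^\top x$, so that $\sigma_0=W/\sqrt d>0$. For $s<r$, let $x$ attain
$\sigma_s$, and let $q=q(x)$ and $J=\{j:c_jx_j>0\}$. Both $q_j$ and $v_j$ are positive on $J$.
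By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:loz},
\begin{align*}
\sigma_s^2&\leqslant\Big(\sum_{j\in J}\frac{c_j^2q_j}{v_j}\Big)
\Big(\sum_{j\in J}\frac{x_j^2v_j}{q_j}\Big)
\leqslant\sum_jc_jq_j\sum_iu_i|Y_{ij}|
=\sum_iu_i\,c^\top(|y_i|\circ q)\\
&\leqslant\sigma_{s+1}\sum_iu_i\|y_i\circ q\|_2\leqslant\sigma_{s+1}f(q)\leqslant\sigma_{s+1}.
\end{align*}
(The first line also shows that $\cX_{s+1}$ is not empty.) It follows that
$$
(W/\sqrt d)^{2^r}\leqslant\sigma_r\leqslant\|c\|_2\leqslant\sqrt W,
$$
that is, $W\leqslant d^{\,2^r/(2^{r+1}-1)}=\kappa_r/\sqrt3$. Finally, if
$2^r\geqslant\log_2m$, then $m^{1/(2^{r+2}-2)}\leqslant m^{1/(2\log_2m)}=\sqrt2$.
\end{proof}

The successive exponents are $1,\frac23,\frac47,\frac8{15},\dots$, so that depth zero has the
exponent of Eq.~\eqref{eq:bach}, and a single convex program already gives $m^{2/3}$. Note that
the proof uses $q(x)$ only through Eq.~\eqref{eq:loz}, which is a convex constraint on $q$.
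Satisfying it with $1+\varepsilon$ on the right-hand side multiplies the ratio by at most
$1+\varepsilon$.

\subsection{Lower bounds}

The exponents $1/2$ and $1/4$ are best possible, even for $Y=I$. The proof hides a random subset
of coordinates from the oracle, as in lower bounds for value queries to set
functions~\cite{msv}.

\begin{proposition}\label{prop:lower}
Let $n=d=m$. Suppose that a randomized algorithm makes at most $Q\geqslant1$ oracle calls and,
for all pairs of absolute norms, outputs a number in
$[\Theta^\circ(I)/\kappa,\Theta^\circ(I)]$ with probability at least $2/3$. Let
$k=\lceil\log(8Q)\rceil$ and $t=\sqrt{m/k}$. Then $\kappa\geqslant t/32$. If the guarantee is
only required when $\cV$ is the unit $\ell_2$-ball, then $\kappa\geqslant\sqrt{t/32}$.
\end{proposition}

\begin{proof}
We may assume $t>32$, and we do not normalize the norms in this proof. Let $S$ contain each
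coordinate independently with probability $1/t$, and define the absolute norm balls
$$
\cU_0=[-2,2]^m+2t\,\cB_k,\qquad
\cU_S=\hull\big(\cU_0\cup\{t\,x_S:\|x\|_\infty\leqslant1\}\big).
$$
Fix $w\neq0$, and let $s$ be the sum of the $k$ largest $|w_i|$, so that
$\gamma_{\cU_0}^\circ(w)=2\|w\|_1+2ts$. Let $\Sigma$ be the sum of the remaining $|w_i|$ with
$i\in S$. Each of these is at most $s/k$, and $e^x\leqslant1+2x$ on $[0,1]$. Hence
$\E\,e^{k\Sigma/s}\leqslant e^{2k\|w\|_1/(ts)}$, and $\Sigma\leqslant2\|w\|_1/t+s$ with
probability at least $1-e^{-k}$. On this event, $t\|w_S\|_1\leqslant\gamma_{\cU_0}^\circ(w)$,
so that $\gamma_{\cU_S}^\circ(w)=\gamma_{\cU_0}^\circ(w)$.

When this equality holds, the answer for $\cU_0$ to a dual norm query at $w$ is valid for
$\cU_S$. So is any answer to a norm query whose subgradient is $w$, because
$\cU_0\subset\cU_S$. Let the oracle for $\cU_S$ copy a fixed oracle for $\cU_0$ whenever this
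is valid. By a union bound over the calls made on $\cU_0$, the algorithm behaves identically on
the two sets with probability at least $1-Qe^{-k}\geqslant7/8$.

The squared Euclidean radius of $\cU_0$ is at most $(2\sqrt m+2t\sqrt k)^2=16m$. By Chebyshev's
inequality, $|S|\geqslant m/(2t)$ with probability at least $1-4t/m\geqslant7/8$, and the
squared radius of $\cU_S$ is then at least $tm/2$. For $\cV=\cU$, the squared radius is
$\Theta^\circ(I)$. On $\cU_S$, with probability at least $2/3-1/4>1/3$, the output is thus at
most $16m$ while $\Theta^\circ(I)\geqslant tm/2$. This forces $\kappa\geqslant t/32$. When
$\cV$ is the unit $\ell_2$-ball, $\Theta^\circ(I)$ is the radius, and the same argument applies.
\end{proof}

\paragraph{General norms.}
Some assumption on the norms is necessary, even if one can maximize linear functions over sets
satisfying Eq.~\eqref{eq:exact}. This follows from the construction used in~\cite{brieden}
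(see also~\cite{errs}). Let $\cU_0$ be the unit $\ell_2$-ball and
$\cC_0=\{0\preccurlyeq M\preccurlyeq I\}$. For a uniform sign vector $\xi$ and
$a=t\xi/\sqrt m$, the sets $\hull(\cU_0\cup\{\pm a\})$ and $\hull(\cC_0\cup\{aa^\top\})$ also
satisfy Eq.~\eqref{eq:exact}. The maximum of $\tr AM$ changes only if
$a^\top A_+a>\tr A_+$, where $A_+$ is the positive part of $A$. Since
$\E\,e^{(w^\top\xi)^2/4}\leqslant\sqrt2$ for unit vectors $w$, Jensen's and Markov's
inequalities bound the probability of this event by $\sqrt2\,e^{-m/(4t^2)}$. Polynomially many
calls thus cannot distinguish $\Theta^\circ(I)=1$ from $\Theta^\circ(I)=t^2$, for some $t^2$ of
order $m/\log m$.

\section{Guarantees for symmetric norms}
\label{sec:sym}

The lower bound above relies on a hidden set of coordinates, which a symmetric norm cannot
have. In this section, we set $L=1+\log D$, and we start from a standard reduction to vectors
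with entries in $\{-1,0,1\}$.

\begin{lemma}\label{lemma:flat}
Let $\gamma_\cU$ and $\gamma_\cV$ be symmetric, and let $\omega$ be the maximum of
$u^\top Yv/(\gamma_\cU(u)\gamma_\cV(v))$ over non-zero vectors with entries in $\{-1,0,1\}$.
Then $\Theta^\circ(Y)\leqslant L^2\omega$.
\end{lemma}

\begin{proof}
Let $\varphi_\cU(k)=\gamma_\cU(e_1+\dots+e_k)$. Averaging over subsets of size $k-1$ gives
$\varphi_\cU(k)-\varphi_\cU(k-1)\leqslant\varphi_\cU(k)/k$. Let $u\in\cU$ have sorted absolute
values $a_1\geqslant\dots\geqslant a_n$, and let $a_{n+1}=0$. By monotonicity,
$a_k\varphi_\cU(k)\leqslant1$. Write $u=\sum_k(a_k-a_{k+1})u^k$, where $u^k$ holds the signs of
the $k$ largest entries of $u$. Summation by parts gives
$$\sum_k(a_k-a_{k+1})\varphi_\cU(k)=\sum_ka_k\big(\varphi_\cU(k)-\varphi_\cU(k-1)\big)
\leqslant\sum_k1/k\leqslant L .$$
The same holds for $v\in\cV$, and the result follows by bilinearity.
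\end{proof}

\subsection{Arbitrary symmetric norms}

\begin{proposition}\label{prop:sym}
If $\gamma_\cU$ and $\gamma_\cV$ are symmetric, there is a polynomial-time algorithm with ratio
$O(D^{1/3}e^{2\sqrt{\log D}})=D^{1/3+o(1)}$.
\end{proposition}

\begin{proof}
The vertices of $\cB_k\subset\rb^n$, for $k\leqslant n$, are the vectors in $\{-1,0,1\}^n$ with
$k$ non-zero entries. Thus $\cB_k\subset\varphi_\cU(k)\,\cU$, and likewise
$\cB_l\subset\varphi_\cV(l)\,\cV$. For each $(k,l)$, we maximize $u^\top Yv$ over
$\cB_k\times\cB_l$ within a factor $O(D^{1/3}e^{1.5\sqrt{\log D}})$, using
Lemma~\ref{lemma:card} in Appendix~\ref{app:card}, and we divide $u$ and $v$ by
$\varphi_\cU(k)$ and $\varphi_\cV(l)$. The best of these candidates approximates $\omega$ within
the same factor. We conclude by Lemma~\ref{lemma:flat}.
\end{proof}

For comparison, coordinate candidates and Nesterov's relaxation give the factor
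$\min\{k,l,K\sqrt{nd/(kl)}\}$ on $\cB_k\times\cB_l$, which leads to the elementary exponent
$1/2$ in Table~\ref{tab:results}. Note also that sparse principal component analysis is the
special case where $Y\succcurlyeq0$ and $\cU=\cV$ is the hull of the $k$-sparse unit vectors.
The best exponent known to us for that single family of norms is already $1/3$~\cite{cpr}.

\subsection{Special case: $\ell_p$-norms}

The new candidates in this case are singular vectors of submatrices, each of which is selected
by one row of $Y$.

\begin{proposition}\label{prop:lp}
Let $\cU$ and $\cV$ be the unit balls of $\ell_p$ and $\ell_q$, with $p,q\in[1,\infty]$. There
is a polynomial-time algorithm with ratio $O(L^3D^{1/8})$, uniformly in $p$ and $q$.
\end{proposition}

\begin{proof}
Let $a=1/p$, $b=1/q$, $\alpha=a-\frac12$ and $\beta=b-\frac12$. After transposing, we may assume
$b\leqslant a$.

\emph{Known cases.} If $a=1$, the coordinate candidates are optimal. If $a\leqslant\frac12$,
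Nesterov's relaxation applies. The case $b\leqslant\frac12<a<1$ is due to
Steinberg~\cite{steinberg}, and can be seen as follows. Splitting $u\in\cU$ at height
$\tau=n^{-2a\alpha}$ gives $u=u'+u''$, with $\|u'\|_1\leqslant\tau^{1-p}$ and
$\|u''\|_2\leqslant\tau^{1-p/2}$. Coordinate candidates handle $u'$. Nesterov's relaxation for
the $\ell_2$-ball of radius $n^{-\alpha}$, which lies in $\cU$, handles $u''$. The ratio is
$\tau^{1-p}+Kn^\alpha\tau^{1-p/2}=(K+1)n^{\alpha(1-2\alpha)}\leqslant(K+1)n^{1/8}$.

\emph{Candidates.} From now on, $\frac12<b\leqslant a<1$. For each row $i$ and each
$s\leqslant d$, let $T$ index the $s$ largest entries of $|y_i|$, and let $Y_T$ consist of the
columns of $Y$ in $T$. We take a leading pair of singular vectors of $Y_T$, normalized to lie
on the boundaries of $\cU$ and $\cV$. We add the coordinate candidates, and rescale $Y$ so that
the best value is one. By H\"older's inequality, for all $i$, $j$ and all these sets $T$,
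\begin{equation}\label{eq:tests}
\|y_i\|_{1/(1-b)}\leqslant1,\qquad\|Ye_j\|_{1/(1-a)}\leqslant1,\qquad
\|Y_T\|_{\rm op}\leqslant D^\alpha|T|^\beta .
\end{equation}
Let $(u,v)$ attain $\omega$ in Lemma~\ref{lemma:flat}, with supports $S$ and $H$ of sizes $k$
and $l$. Set
$$
W=u^\top Yv=\omega k^al^b,\qquad\bar\omega=\frac\omega L,\qquad
R=\frac{k^{1-a}}{\bar\omega},\qquad
\mu=\frac\alpha{1-a},\qquad\nu=\frac\beta{1-b}\leqslant\mu .
$$
Then $k^\alpha=(R\bar\omega)^\mu$ and $1+\mu=1/(1-2\alpha)$. It suffices to prove
$\bar\omega\leqslant2D^{1/8}$.

\emph{A bound from one row.} Let $z=Y^\top u$. Setting $v_j$ to zero cannot increase the
quotient defining $\omega$, so
$|z_j|\geqslant W(1-(1-1/l)^b)\geqslant W/(2l)$ for all $j\in H$. Some $i\in S$ satisfies
$\sum_{j\in H}|Y_{ij}|\geqslant W/k$. Since $\sum_{s\leqslant l}1/s\leqslant L$, there is
$s\leqslant l$ such that the $s$-th largest term $h$ of this sum satisfies $sh\geqslant W/(kL)$.
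With $\theta=s/l\leqslant1$, this reads $1/h\leqslant R\theta l^{1-b}$. Let
$T=\{j:|Y_{ij}|\geqslant h\}$, which is one of the sets used by the algorithm. By
Eq.~\eqref{eq:tests},
$$
\theta l\leqslant|T\cap H|\leqslant|T|\leqslant h^{-1/(1-b)}\leqslant l(R\theta)^{1/(1-b)} .
$$
In particular, $R\geqslant\theta^{-b}\geqslant1$. Moreover,
$$
\tfrac12\sqrt\theta\,\omega k^\alpha l^\beta\leqslant\|z_T\|_2/\sqrt k
\leqslant\|Y_T\|_{\rm op}\leqslant D^\alpha l^\beta(R\theta)^\nu .
$$
Hence $\omega k^\alpha\leqslant2D^\alpha R^\nu\theta^{\nu-1/2}\leqslant2D^\alpha R^g$, where
$g=\nu$ if $\nu\geqslant\frac12$, and $g=\nu+(\frac12-\nu)/b=(1-b)/b$ otherwise. With
$\delta=g-\mu$, we obtain
\begin{equation}\label{eq:local}
\bar\omega^{1+\mu}\leqslant2D^\alpha R^\delta .
\end{equation}
If $\delta\leqslant0$, then $\bar\omega\leqslant2D^{\alpha(1-2\alpha)}\leqslant2D^{1/8}$, as
required.

\emph{A bound from the whole matrix.} Assume now $\delta>0$. The column bounds in
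Eq.~\eqref{eq:tests} give $W\leqslant lk^a$, that is, $l^\beta\geqslant\omega^\nu$. Also
$\omega k^\alpha l^\beta=W/\sqrt{kl}\leqslant\|Y\|_{\rm op}\leqslant D^{\alpha+\beta}$. Thus
\begin{equation}\label{eq:global}
\bar\omega^{1+\mu+\nu}R^\mu\leqslant D^{\alpha+\beta}.
\end{equation}
We eliminate $R$ by multiplying Eq.~\eqref{eq:local} to the power $\mu$ with
Eq.~\eqref{eq:global} to the power $\delta$:
$$
\bar\omega^{\Gamma}\leqslant2^\mu D^{\alpha g+\beta\delta},\qquad\text{where}\quad
\Gamma=(1+\mu)g+\nu\delta\geqslant\mu .
$$
It remains to check that $\Gamma\geqslant8(\alpha g+\beta\delta)$. Since $g>\mu\geqslant\nu$, we
are in the second case of the definition of $g$, and
$$
g=\frac{1-2\beta}{1+2\beta},\qquad
\delta=\frac{1-4\alpha-2\beta}{(1+2\beta)(1-2\alpha)},\qquad
\nu=\frac{2\beta}{1-2\beta}\geqslant16\beta^2 .
$$
Using $8\beta-\nu\leqslant8\beta(1-2\beta)$, we conclude that
\begin{align*}
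\Gamma-8(\alpha g+\beta\delta)&=g\,\frac{(1-4\alpha)^2}{1-2\alpha}-\delta(8\beta-\nu)\\
&\geqslant g\,\frac{(1-4\alpha)^2-8\beta(1-4\alpha-2\beta)}{1-2\alpha}
=g\,\frac{(1-4\alpha-4\beta)^2}{1-2\alpha}\geqslant0.\qedhere
\end{align*}
\end{proof}

Here $\Theta^\circ(Y)$ is the operator norm from $\ell_q$ to the dual of $\ell_p$, so all
operator norms between $\ell_p$-spaces are covered. The worst case of~\cite{gmu} is
$p=q=\sqrt2$ in our notation. For some particular pairs, such as those with $q=2$, the bounds
of~\cite{gmu,ht} are better than our uniform bound.

\section{From polar approximations to decompositions}
\label{sec:decomp}

Approximate linear maximization is known to yield decompositions, through the ellipsoid
method~\cite{cv} or conditional gradient algorithms~\cite{bach}. For completeness, we give a
short version of this principle which returns an exact decomposition.

\begin{proposition}\label{prop:decomp}
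Let $\gamma_\cU$ and $\gamma_\cV$ be absolute, and let $\varepsilon\in(0,1]$. With a number of
calls to an algorithm of ratio $\kappa$ that is polynomial in $n$, $d$ and $1/\varepsilon$, any
matrix $X$ can be written as $X=\sum_t\lambda_tu_tv_t^\top$, with $u_t\in\cU$, $v_t\in\cV$,
$\lambda_t\geqslant0$ and $\sum_t\lambda_t\leqslant(1+\varepsilon)^2\kappa\,\Theta(X)$.
\end{proposition}

\begin{proof}
Let $X\neq0$, $\lambda>0$ and $T=\lceil(2nd/\varepsilon)^2\rceil$. Starting from $R_0=0$, let
$(u_t,v_t)$ be the output of the algorithm on $R_t$ (any pair if $R_t=0$), and set
$R_{t+1}=R_t+X/\lambda-u_tv_t^\top$. Then
$$
X=\frac\lambda T\sum_{t<T}u_tv_t^\top+\frac\lambda TR_T .
$$
Expanding $R_T$ on the matrices $\pm e_ie_j^\top$ gives an exact decomposition of weight
$\lambda(1+\|R_T\|_1/T)$.

Suppose that $\lambda\geqslant\kappa\Theta(X)$. Then
$\tr R_t^\top X/\lambda\leqslant\Theta^\circ(R_t)/\kappa\leqslant u_t^\top R_tv_t$, and the
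entries of $X/\lambda-u_tv_t^\top$ lie in $[-2,2]$. Hence
$\|R_{t+1}\|_F^2\leqslant\|R_t\|_F^2+4nd$, and
$\|R_T\|_1\leqslant2nd\sqrt T\leqslant\varepsilon T$. The weight is thus at most
$(1+\varepsilon)\lambda$. Since $\|X\|_\infty\leqslant\Theta(X)\leqslant nd\|X\|_\infty$, it
suffices to try $\lambda=\kappa\|X\|_\infty(1+\varepsilon)^s$ for
$0\leqslant s\leqslant\lceil\log_{1+\varepsilon}(nd)\rceil$, and to keep the lightest
decomposition.
\end{proof}

\paragraph{One non-negative factor.}
Replacing $\cU$ by $\cU\cap\rb_+^n$ can only increase $\Theta$. On the other hand, each term can
be rewritten as $uv^\top=u_+v^\top+u_-(-v)^\top$, where $u_+$ and $u_-$ are the positive and
negative parts of $u$. All our decomposition guarantees therefore extend to one non-negative
factor, at the cost of a factor of two.

\section{Conclusion}

For absolute norms, the exponents $1$ and $1/2$ in the guarantees of~\cite{bach} can be replaced
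by $1/2$ and $1/4$, and by nothing smaller in the oracle model. Permutation invariance brings
further polynomial gains.

Several questions remain open. For very rectangular matrices, our ratio $O(\sqrt m)$ takes time
$D^{O(\log\log m)}$, and we do not know whether polynomial time suffices. We have not shown
that the exponents $1/3$ and $1/8$ are optimal, or that they hold with $m$ in place of $D$.
Finally, our arguments change the signs of at least one factor, so they do not cover
factorizations in which both factors are non-negative.

\appendix

\section{Bilinear maximization under cardinality constraints}
\label{app:card}

The algorithm below searches the neighborhoods of one row and one column, and accumulates small
dense blocks. Both ideas come from algorithms for the densest $k$-subgraph
problem~\cite{fkp,bccfv}, where the weights are non-negative. The additional difficulty here is
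that entries of different signs and magnitudes may cancel.

\begin{lemma}\label{lemma:card}
For $k\leqslant n$ and $l\leqslant d$, let $P(Y)=\max_{u\in\cB_k,v\in\cB_l}u^\top Yv$. A feasible
pair whose value is within a factor $O(D^{1/3}e^{1.5\sqrt{\log D}})$ of $P(Y)$ can be found in
polynomial time.
\end{lemma}

\begin{proof}
We describe a procedure which either \emph{succeeds}, by finding a feasible pair of value at
least $1/4$, or certifies that $P(Y)\leqslant\rho$, where
$1\leqslant\rho=O(D^{1/3}e^{1.5\sqrt{\log D}})$. This is enough. Indeed, run it on $Y/\lambda$,
starting from $\lambda=D^2\|Y\|_\infty\geqslant P(Y)$ and halving $\lambda$ until the first
success. Since $P(Y)\geqslant\|Y\|_\infty$, this takes $O(\log D)$ runs, and the resulting pair
has value at least $\lambda/4\geqslant P(Y)/(8\rho)$. Set
$$
\tau=\frac1{\max\{k,l\}},\quad b_{ij}=\min\{|Y_{ij}|,\tau\},\quad\theta=\frac{\sqrt D}{kl},
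\quad r=\big\lceil\sqrt{\log D}\,\big\rceil,\quad\Lambda=D^{1/r},\quad h_s=\tau\Lambda^{-s}.
$$

\emph{Step 1: heavy rows and columns.} Call row $i$ heavy if $\sum_jb_{ij}^2>l\theta^2$, and
column $j$ heavy if $\sum_ib_{ij}^2>k\theta^2$. A heavy row satisfies
$\frac ld\sum_jb_{ij}^2\geqslant1/k^2\geqslant\tau^2$. If there are $k$ heavy rows,
Lemma~\ref{lemma:moment}(b) gives $l$ columns on which the $\ell_2$-norms of these rows sum to
at least $1/\sqrt2$, for $(b_{ij})$ and hence for $Y$. Lemma~\ref{lemma:moment}(a) then gives
a feasible pair of value at least $1/\sqrt6$, and we succeed. The same holds if there are $l$
heavy columns. Otherwise, we delete all heavy rows and columns.

\emph{Step 2: accumulating blocks.} Define the cost $c(u,v)=\|u\|_1/k+\|v\|_1/l$. Call
$(u,v)\in\cB_k\times\cB_l$ \emph{profitable} if it is supported on the remaining rows and
columns and $u^\top Yv>c(u,v)$. We look for a profitable pair with two tests.

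(A) Take $u=e_i$ and maximize $u^\top Yv-c(u,v)$ over $v$, or take $v=e_j$ and maximize over
$u$.

(B) For each remaining row $i$ and column $j$, and each $s\in\{1,\dots,r\}$, let $I$ be the set
of remaining rows $i'$ with $b_{i'j}\geqslant h_s$, and $J$ the set of remaining columns $j'$
with $b_{ij'}\geqslant h_s$. With $\eta=h_s/\theta$, Step~1 ensures that $|I|\leqslant k/\eta^2$
and $|J|\leqslant l/\eta^2$. Using Nesterov's relaxation, maximize $u^\top Yv$ within a factor
$K$ over the pairs in $\cE_k\times\cE_l$ supported on $I\times J$. If $\eta\geqslant1$, test
$(u,v)$, which is feasible and has cost at most $2/\eta^2$. If $\eta<1$, test
$(\eta u,\eta v)$, which is feasible by the Cauchy--Schwarz inequality and has cost at most $2$.
In both cases, if the test fails, then
\begin{equation}\label{eq:fail}
u^\top Yv\leqslant2K\theta^2/h_s^2\quad\text{for all }(u,v)\in\cE_k\times\cE_l
\text{ supported on }I\times J .
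\end{equation}

When a profitable pair is found, we maximize $u^\top Yv-c(u,v)$ over $u$ and then over $v$. Each
maximization selects a set of largest entries, so we obtain a profitable pair with entries in
$\{-1,0,1\}$. We record it, delete its rows and columns, and repeat. We stop as soon as the total
recorded cost reaches one. The recorded pairs then use at most $2k$ rows and $2l$ columns. We
add them one at a time, choosing between $(u,v)$ and $(-u,-v)$ so that the sum of the new cross
terms is non-negative. The result has value at least one, and halving both vectors gives a
success. Otherwise, the loop ends because all tests fail. Fewer than $2k$ rows and $2l$ columns
have then been deleted in total.

\emph{Step 3: deleted rows and columns.} For $u$ in the cube on the deleted rows, we try each
$v=e_j$ with the best $u$. We also try a $K$-approximate maximizer over this cube and
$v\in\cE_l$, with $v$ multiplied by $\sqrt{l/d}$ so that it lies in $\cB_l$. If one of these
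pairs has value at least $1/2$, halving $u$ gives a success. Otherwise, the deleted rows
contribute at most $\frac12\min\{l,K\sqrt{d/l}\}\leqslant\frac12KD^{1/3}$ to the value of any
feasible pair. We treat the deleted columns in the same way. If there is still no success, then
$$P(Y)\leqslant W+KD^{1/3},$$
where $W$ is the optimal value on the remaining submatrix.

\emph{Step 4: bounding $W$.} Assume $W\geqslant8$. Let $W$ be attained at $u,v$ with entries in
$\{-1,0,1\}$ and supports $S,H$, where $|S|\leqslant k$ and $|H|\leqslant l$. If
$k\geqslant l$, the failure of (A) gives $\sum_{i\in S}(|Y_{ij}|-b_{ij})\leqslant1/l$ for each
$j\in H$. If $k<l$, the symmetric statement holds for rows. In both cases,
$\sum_{S\times H}(|Y_{ij}|-b_{ij})\leqslant1$. Moreover, the numbers $b_{ij}<h_r=\tau/D$ sum to
at most one on $S\times H$. Every other entry has a \emph{level}, the least $s\geqslant1$ with
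$b_{ij}\geqslant h_s$, and it satisfies $b_{ij}\leqslant\Lambda h_s$.

Let $p_s=W/(8r\Lambda h_skl)$. Call $i\in S$ \emph{$s$-rich} if $b_{ij}\geqslant h_s$ for at
least $p_sl$ indices $j\in H$. Call $j\in H$ $s$-rich if $b_{ij}\geqslant h_s$ for at least
$p_sk$ indices $i\in S$. The numbers $b_{ij}$ of level $s$ whose row or column is not $s$-rich
sum to at most $2p_skl\Lambda h_s=W/(4r)$.

Partition $S$, and likewise $H$, according to the set of $s$ for which an index is $s$-rich.
This splits $S\times H$ into at most $4^r$ rectangles. On the rectangles whose two sets of
levels are disjoint, the sum of all $|Y_{ij}|$ is at most $W/4+2\leqslant W/2$. There are
therefore a level $s$ and a rectangle $S_0\times H_0$, all of whose rows and columns are
$s$-rich, such that
$$u_{S_0}^\top Yv_{H_0}\geqslant W/(2\cdot4^r).$$

For $i\in S_0$, let $m_i\geqslant p_sl$ be the number of $j\in H$ with $b_{ij}\geqslant h_s$. For
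$j\in H$, define a vector $u^j$ by $u^j_i=u_ip_sl/m_i$ if $i\in S_0$ and $b_{ij}\geqslant h_s$,
and $u^j_i=0$ otherwise. Then $u^j\in\cE_k$ and $\sum_{j\in H}u^j=p_sl\,u_{S_0}$. Define
$v^i\in\cE_l$ symmetrically, so that $\sum_{i\in S}v^i=p_sk\,v_{H_0}$. The pair $(u^j,v^i)$ is
supported on the block of test (B) for $(i,j,s)$. Summing Eq.~\eqref{eq:fail} over $S\times H$
gives
$$
p_s^2\,kl\,\frac W{2\cdot4^r}\leqslant kl\,\frac{2K\theta^2}{h_s^2}.
$$
Since $p_sh_s/\theta=W/(8r\Lambda\sqrt D)$, this reads $W^3\leqslant256K\,4^rr^2\Lambda^2D$.
Finally, $\Lambda\leqslant e^{\sqrt{\log D}}$ and $(2+\log4)/3<1.5$, so that
$W=O(D^{1/3}e^{1.5\sqrt{\log D}})$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:moment}}
\label{app:moment}

For $t\geqslant0$, we have $\sqrt t\geqslant(3t-t^2)/2$, because
$x^4-3x^2+2x=x(x-1)^2(x+2)\geqslant0$ for $x=\sqrt t$. Let $Q\geqslant0$ satisfy
$\E Q=\sigma^2>0$ and $\E Q^2\leqslant c\sigma^4$. Taking $t=Q/(c\sigma^2)$ bounds $\sqrt Q$
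from below by a quadratic polynomial in $Q$ whose expectation is at least $\sigma/\sqrt c$.

We may discard the zero vectors $w_i$. For (a), take $Q_i=(w_i^\top\xi)^2$ with uniform signs,
so that $\sigma_i=\|w_i\|_2$ and $c=3$. For (b), take $Q_i=\|(w_i)_G\|_2^2$ with $G$ uniform
among the sets of size $l$. Then $\sigma_i^2=\frac ld\|w_i\|_2^2$ and
$\E Q_i^2\leqslant\sigma_i^4+\|w_i\|_\infty^2\sigma_i^2\leqslant2\sigma_i^4$, so that $c=2$. In
both cases, the sum over $i$ of the lower bounds is a polynomial of degree at most four in the
signs or in the indicators of $G$. Its conditional expectations can be computed in polynomial
time. We fix the variables one at a time, without ever decreasing the conditional expectation.
\qed

\end{document}
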